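# Dispersed life spans and global convergence in age structured fertility games with the P-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicator dynamics can cycle for ever around a unique Nash equilibrium. We show that age structure can remove all such cycles in a class of games wider than those with an interior ESS. We consider games that act on fertility or juvenile recruitment and are the same at all active ages. The payoffs are assumed to have the uniform P-property on a compact region: in any change of the population, some strategy is harmed by its own increase or helped by its own decline. The region is assumed to contain a rest point at which all absent strategies do strictly worse.

Suppose that the stationary age distributions are unimodal and spread widely enough on a logarithmic scale. We prove that every positive solution which eventually stays in the region converges to this rest point. The life tables may differ between strategies. Moreover, the dispersion does not have to be common at the start. In a population with constant death rates, an arbitrarily rare, cost-free variant with sufficiently variable frailty forces the same convergence.

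We verify the assumptions, apart from the strictness of the rest point, for all positive solutions of two models. The first is Ricker competition with any nonnegative P-matrix. The second is the logistic model of Argasinski and Broom, for any matrix game whose Nash equilibrium remains unique under all strategy specific bonuses. There we require a common life table, a lifetime fertility between 1 and 4, and a dominant background fertility. The results are illustrated by a cyclic game in which almost no solution of the classical dynamics converges.

## 1 Introduction

Evolutionary game theory and life history theory both predict the outcome of selection from a static calculation. In the first we look for a Nash equilibrium, and in the second we compare lifetime reproductive success. Either calculation is justified only when the population actually approaches the predicted state. For games this often fails, even when there is only one equilibrium to approach.

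The standard examples of this failure assume that an individual's future does not depend on its age. Argasinski and Broom (2021) built a replicator dynamics without this assumption, in order to study the feedback between a game and the demography of its players. One of their motivations was the work of demographers on heterogeneous frailty (Vaupel et al. 1979). They asked what games do to demographic patterns. Here we take their framework and ask what heterogeneity of life spans does to the game.

The answer is that it can make the static calculation correct. When life spans are dispersed widely enough, the classical condition for *uniqueness* of an equilibrium becomes a condition for *global convergence*, for the fertility games specified in Section 3. The main symbols are collected in Table 1.

### 1.1 The classical approach to convergence in evolutionary games

For a game with $w$ strategies and payoff matrix $A$, the strategy frequencies follow

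$$\dot p_j=p_j\big((Ap)_j-p\cdot Ap\big).\tag{1}$$

The usual global results for (1) rest on Lyapunov functions. They require either a symmetric matrix or negative definiteness, which holds in games with an interior ESS (Hofbauer and Sigmund 1998, Hofbauer and Sandholm 2009).

Uniqueness needs less. A matrix $M$ is a *P-matrix* if all its principal minors are positive. Two equivalent conditions are known (Cottle et al. 1992, Section 3.3):

- for each $x\neq0$ there is a $j$ with $x_j(Mx)_j>0$;
- for each vector $r$ there is exactly one $N\ge0$ such that $r_j-(MN)_j\le0$ for all $j$, with equality whenever $N_j>0$.

Thus P-matrices describe precisely those Lotka–Volterra communities which have a unique uninvadable state for all growth rates. This state need not be stable. Some of the cyclic communities of May and Leonard (1975) have P-matrices and are attracted to a heteroclinic cycle on the boundary.

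### 1.2 Earlier approaches to age structure and memory

Games in structured populations were studied by Li et al. (2015). Lessard and Soares (2018) and John and Müller (2023) derive replicator equations by fixing the demography and letting selection become weak. We take the opposite order, fixing the game and then widening the life table. Argasiński et al. (2026) show that a maturation delay can destabilize rest points.

It is known that broadly distributed delays can have a stabilizing effect (Eurich et al. 2005). For linear equations with power law memory, the unstable part of the spectrum shrinks to the positive real axis as the order decreases (Matignon 1996). This is the linear counterpart of the effect studied here.

In learning theory, anticipation and other filters can stabilize equilibria locally (Arslan and Shamma 2006, Toonsi and Shamma 2023). Abdelraouf et al. (2026) prove global convergence of filtered replicator dynamics in a class of contractive games. Dynamics designed to find equilibria of general games also exist (see Biggar et al. 2026), but they are not processes of birth and death.

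Local information cannot settle our problem. A selection model has many rest points on the boundary, and the invadable ones have positive real eigenvalues. A global proof must therefore deal with strategies that become arbitrarily rare and later return.

## 2 The structure of the paper

We first write the age structured model as a system of renewal equations and introduce a measure of dispersion. Then we state the convergence theorem and describe its mechanism. Next we let the life table evolve. Finally we apply both results to competition models and matrix games, and work through a cyclic example. The proofs are given in Appendices A–E.

## 3 Results

### 3.1 Presenting the model as a system of renewal equations

Let $n_j(t,a)$ be the density of $j$-strategists of age $a$. They die at rate $d_j(a)$ and survive to age $a$ with probability $l_j(a)$, which tends to zero. A fraction $\alpha_j(a)\in[0,1]$ of them is active, that is, plays the game and reproduces. The number of active $j$-strategists and their expected active lifetime are

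$$N_j(t)=\int_0^\infty\alpha_j(a)n_j(t,a)\,da,\qquad \lambda_j=\int_0^\infty\alpha_j(a)l_j(a)\,da\in(0,\infty).$$

An active individual produces recruits at rate $F_j(N)/\lambda_j$. Hence $F_j(N)\ge0$ is its lifetime reproductive success in a population held at the state $N$. The McKendrick von Foerster equations are

$$\frac{\partial n_j}{\partial t}+\frac{\partial n_j}{\partial a}=-d_j(a)n_j,\qquad n_j(t,0)=\frac{F_j(N(t))N_j(t)}{\lambda_j}.\tag{2}$$

For $\alpha_j\equiv1$ and logistic recruitment, (2) is the PDE model of Argasinski and Broom (2021), written in absolute numbers, with age independent fertility payoffs and age dependent background mortality.

Integration along cohorts gives

$$N_j(t)=\int_0^t\varphi_j(a)\,F_j(N(t-a))\,N_j(t-a)\,da+h_j(t),\qquad\varphi_j=\frac{\alpha_jl_j}{\lambda_j}.\tag{3}$$

The term $h_j$ counts the active survivors of the finite initial population, so $h_j\ge0$ and $h_j(t)\to0$. By a *positive solution* we mean a continuous nonnegative solution of (3) with all $N_j(t)>0$ for large $t$.

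The probability density $\varphi_j$ is the age distribution of active $j$-strategists in a stationary population. We call it the *life table*, and we always assume that it is unimodal. This is automatic for $\alpha_j\equiv1$, and it also holds when activity starts at a fixed age of maturity. We measure the concentration of a life table by

$$\eta(\varphi)=\sup_{a>0}\,a\,\varphi(a).$$

No age band $[a,2a]$ holds more than a fraction $\eta\log2$ of the active population. Small $\eta$ therefore means that ages are spread over many doublings. The value of $\eta$ does not depend on the unit of time.

For example, let all ages be active and let each newborn receive a constant death rate $\delta+z$. The frailty $z$ is not inherited and is exponentially distributed with mean 1. Then

$$l(a)=\frac{e^{-\delta a}}{1+a},\qquad d(a)=\delta+\frac1{1+a},\qquad\eta\le\frac{e}{\log(1+1/\delta)},\tag{4}$$

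so $\eta\to0$ as the baseline mortality $\delta$ tends to zero.

### 3.2 Global convergence

Throughout, $|\cdot|$ is the maximum norm. A state $N^*$ is *saturated* if $F_j(N^*)\le1$ for all $j$, with equality when $N_j^*>0$. This is the Nash condition for lifetime reproductive success. The state is *strictly saturated* if, in addition, $F_j(N^*)<1$ whenever $N_j^*=0$.

We make two assumptions on a compact set $\mathcal K\subset\mathbb R^w_+$.

**(H)** $F$ is positive on $\mathcal K$ and continuously differentiable near $\mathcal K$. The set $\mathcal K$ contains a saturated state $N^*$, together with all nearby points of $\mathbb R_+^w$.

**(P)** There is a $\gamma>0$ such that for any $N,N'\in\mathcal K$, at least one strategy $j$ satisfies

$$(N_j-N_j')\big(F_j(N)-F_j(N')\big)\le-\gamma\,|N-N'|^2.$$

Condition (P) says that $-F$ is a uniform P-function (see Moré and Rheinboldt 1973 for P-functions). Negative definiteness would require the *sum* of these products over $j$ to be negative. Here one negative term is enough.

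**Theorem 1.** *Assume (H) and (P).*

*(a) For each $\varepsilon>0$ there is an $\eta_\varepsilon>0$ with the following property. If $\eta(\varphi_j)\le\eta_\varepsilon$ for all $j$, then every positive solution of (3) that eventually stays in $\mathcal K$ satisfies*

$$\limsup_{H\to\infty}\frac1H\int_0^H|N(t)-N^*|\,dt<\varepsilon.$$

*(b) If $N^*$ is strictly saturated, there is an $\eta_0>0$ such that, when $\eta(\varphi_j)\le\eta_0$ for all $j$, every such solution converges to $N^*$.*

*The thresholds depend only on $F$, $\mathcal K$ and, in (a), on $\varepsilon$.*

The strategies may have different life tables, and these may occupy entirely different ranges of ages. Part (a) is proved in Appendix B and part (b) in Appendix C.

The idea is as follows. Choose an age $T$, and suppose that the population changes little over periods of length $T$. Individuals younger than $T$ then mirror the current births. Much older individuals form a reserve $Y_j$ that is almost constant on this timescale. Equation (3) becomes approximately

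$$N_j=s_jF_j(N)N_j+Y_j,\qquad s_j=\int_0^T\varphi_j(a)\,da.\tag{5}$$

This is a static problem, the game with constant immigration, and (P) makes its solution unique. The population can therefore move only as fast as its reserves do. When $\eta$ is small, individuals of ages comparable with $T$ are too few to sustain an oscillation. So the population also changes little over much longer periods, and the argument can be repeated until all ages are covered.

This reasoning breaks down when a reserve is nearly empty, as happens along a heteroclinic cycle. Most of Appendix B deals with that difficulty. We show there that a strategy with an empty reserve is seldom common, and that a profitable strategy is seldom left waiting to invade.

### 3.3 The extension to evolving life tables

Theorem 1 assumes that the whole population has dispersed life spans. Now we start instead from a classical population, in which $V_j$ carriers of strategy $j$ die at a constant rate $d_j>0$.

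To each strategy we add a heritable variant with the same lifetime reproductive success $F_j(N)$. Newborns of the variant are assigned at random to frailty classes $i=1,\dots,m$, whose death rates $z_i>0$ are not all equal. Let $\nu_i>0$ be the share of class $i$ in a stationary population, and let $X_j^i$ be the number of variant $j$-strategists in this class. We obtain

$$\dot V_j=d_j\big(F_j(N)-1\big)V_j,\qquad\dot X_j^i=z_i\big(\nu_iF_j(N)U_j-X_j^i\big),\tag{6}$$

where $U_j=\sum_iX_j^i$ and $N_j=U_j+V_j$. The life table of the variant is

$$\varphi(a)=\sum_i\nu_iz_ie^{-z_ia}.$$

For $\nu_i=1/m$ and $z_i=2^iz_0$ we have $\eta(\varphi)\le2/m$, because $xe^{-x}\le2\int_{x/2}^xe^{-y}dy$. If the residents share one death rate, $z_0$ can be chosen to give the variant the same life expectancy and birth rate as theirs. It then differs from them only in the variability of its life span.

**Theorem 2.** *Assume (H) and (P). Conclusions (a) and (b) of Theorem 1 hold for every solution of (6) with positive initial values for which $N(t)$ eventually stays in $\mathcal K$, provided that $\eta(\varphi)\le\eta_\varepsilon$ or $\eta(\varphi)\le\eta_0$, respectively. As before, (b) requires strict saturation. The rates $d_j$ are arbitrary, and the variant may be arbitrarily rare at the start.*

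At a rest point the variant is neutral. Appendix D shows that fluctuating payoffs give it an advantage over the resident with the same strategy. Therefore, for each strategy, either the resident disappears or the payoff settles at the replacement level. The convergence proof covers any mixture of these two outcomes.

### 3.4 Applications to competition models and matrix games

In the following two models all positive solutions eventually stay in a suitable set $\mathcal K$.

**Corollary 1.** *Let $F_j(N)=\exp\big(r_j-(MN)_j\big)$, where $M$ is a P-matrix with nonnegative entries. Then Theorems 1 and 2 apply to all positive solutions, with $N^*$ the unique saturated state.*

*Proof.* A group of $x\le N_j$ carriers of strategy $j$ has $xF_j(N)\le e^{r_j-1}/M_{jj}$. There are at most two life tables per strategy, so all solutions eventually lie in the box $0\le N_j\le1+2e^{r_j-1}/M_{jj}$. This box satisfies (H). By compactness of the unit sphere, $\max_jx_j(Mx)_j\ge\gamma'|x|^2$ for some $\gamma'>0$. The derivative of the exponential is bounded below on bounded sets, which gives (P). ∎

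An example is the May–Leonard matrix whose rows are the cyclic shifts of $(1,\,0.2,\,2.5)$, with equal positive $r_j$. It is a P-matrix, but its interior rest point is unstable when all individuals have the same constant death rate.

Now we turn to frequency dependent payoffs. We call $A$ a *P-game* if for each $\xi\ne0$ with $\sum_j\xi_j=0$ there are strategies $i,j$ such that

$$\xi_i>0>\xi_j\qquad\text{and}\qquad(A\xi)_i<(A\xi)_j.$$

Thus in every change of frequencies, some strategy that became more common loses payoff relative to some strategy that became rarer. The following is the game version of the characterization quoted in Section 1.1.

**Proposition 1.** *A matrix $A$ is a P-game if and only if, for every vector of bonuses $b$, the payoffs $(Ap)_j+b_j$ have exactly one symmetric Nash equilibrium. Every game with an interior ESS is a P-game.*

Let $n=\sum_jN_j$ and $p=N/n$. With logistic recruitment and background fertility, the lifetime reproductive success is

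$$F_j(N)=k\left(1-\frac nK\right)_+\big(1+\beta(Ap)_j\big).\tag{7}$$

Here $K$ is the carrying capacity, $k$ is the background lifetime fertility and $\beta$ is the weight of the game.

**Corollary 2.** *Let $A$ be a P-game with Nash equilibrium $p^*$, and let $1<k<4$. There is a $\beta_0>0$ such that the following holds for each fixed $\beta\in(0,\beta_0]$ and the payoffs (7). Theorem 1 applies to all positive solutions of (3) with a common life table, and Theorem 2 applies to all positive solutions of (6).*

*In particular, suppose that strategies unused at $p^*$ earn strictly less than the equilibrium payoff. If $\eta(\varphi)$ is small enough, then $p(t)\to p^*$ and the population size converges.*

Both statements are proved in Appendix E. Proposition 1 shows that P-games are the natural limit for a result of this kind. For any other game, some choice of strategy specific background fertilities creates two Nash equilibria.

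### 3.5 A cyclic example

Take five strategies, indexed modulo 5, with

$$(Ap)_j=p_{j-1}-\tfrac15p_j.$$

This is a P-game. Otherwise there would be a $\xi\neq0$ with zero sum, and a number $\theta$, such that $\xi_{j-1}\ge\theta+\xi_j/5$ when $\xi_j>0$ and $\xi_{j-1}\le\theta+\xi_j/5$ when $\xi_j<0$. For $\theta\ge0$ each positive entry has a positive predecessor, so all entries are positive. For $\theta\le0$ all are negative. Both cases contradict the zero sum. The unique Nash equilibrium is the uniform mixture.

Fix $k$ and $\beta$ as in Corollary 2. With a common constant death rate, the frequencies follow (1) after a change of time. The eigenvalues at the equilibrium are $\frac15(\omega-\frac15)$, where $\omega\ne1$ is a fifth root of unity. Since $\cos72^\circ>\frac15$, the equilibrium is a hyperbolic saddle. An interior solution of (1) can converge only to a Nash equilibrium (Hofbauer and Sigmund 1998), so almost no solution converges.

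With the life table (4) and small $\delta$, every positive solution converges. The same happens in the discretized system of Argasinski and Broom (2021),

$$\dot n_j^0=\left(1-\frac nK\right)_+f_j(p)\sum_{i=0}^mn_j^i-n_j^0,\qquad\dot n_j^i=s^{i-1}n_j^{i-1}-n_j^i\quad(i=1,\dots,m).$$

Choose the class survivals $s^i=(i+1)/(i+2)$. Then the totals $N_j=\sum_in_j^i$ satisfy (3) with

$$l(a)=\sum_{i=0}^m\frac{e^{-a}a^i}{(i+1)!},\qquad\lambda=\sum_{i=0}^m\frac1{i+1},\qquad\eta\le\frac1{\log(m+2)}.$$

We take $f_j(p)=k(1+\beta(Ap)_j)/\lambda$, so that lifetime payoffs do not depend on $m$. For all sufficiently large $m$, every positive solution converges to the uniform mixture. The game is unchanged, and the demography favours no strategy.

## 4 Discussion

We have shown that, for fertility games with the P-property, sufficiently dispersed life spans turn a unique, strictly saturated equilibrium into a global attractor. The equilibrium need not be an ESS, and it may be unstable under the classical dynamics. Theorem 2 adds a feedback between the game and the life history. Cycles select for variable life spans, and variable life spans extinguish the cycles. In these games, persistent cycling of a memoryless population therefore depends on the absence of suitable life history variation.

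The mechanism has two relatives. Old individuals protect a temporarily losing strategy, as in the storage effect of Chesson and Warner (1981). The equations (5) also resemble the central path followed by interior point methods for complementarity problems (Kojima et al. 1991). Here no algorithm controls the path, since the age distribution supplies all of its stages at once.

Several restrictions remain. The proof gives no numerical value for $\eta_0$, and the required range of ages may be far wider than in a real population. The game does not affect adult mortality, and payoffs depend on age only through activity. In Theorem 2 the variant has no cost and the residents do not age. Finally, without strict saturation we prove only the averaged statement (a). Realistic bounds on the required dispersion and an extension to mortality payoffs are the natural next problems.

## Appendix A: Notation and elementary estimates

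Assume (H) and (P), and put $G_j(N)=F_j(N)N_j$. Let $\Lambda\ge1$ bound $|N|$, $|F|$ and $|G|$ on $\mathcal K$, the Lipschitz constants of $F$ and $G$ there, and the norm of $J=G'(N^*)$. Let $f_0\in(0,1)$ be a lower bound for all $F_j$ on $\mathcal K$. We write $\Delta_\tau u(t)=u(t)-u(t-\tau)$.

To prove both theorems at once, we use a slightly wider class of solutions. A *trajectory* is a uniformly continuous function $N:[0,\infty)\to\mathcal K$, together with a set $I$ of strategies, such that:

- for $j\notin I$, we have $F_j(N(t))\to1$;
- for $j\in I$, there are a life table $\varphi_j$ and a continuous function $U_j$ with $0<U_j\le N_j$, $N_j-U_j\to0$ and

$$U_j(t)=\int_0^t\varphi_j(a)F_j(N(t-a))U_j(t-a)\,da+h_j(t),\qquad0\le h_j(t)\to0.\tag{8}$$

We put $\eta=\max_{j\in I}\eta(\varphi_j)$, with $\eta=0$ if $I$ is empty. Appendices B and C prove (a) and (b) for all trajectories.

A solution as in Theorem 1 becomes a trajectory after a shift of the time origin, with $U=N$ and all strategies in $I$. Indeed, earlier births can be included in $h_j$. Uniform continuity holds because the convolution of an integrable function with a bounded one is uniformly continuous, while $h_j$ is continuous and tends to zero.

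Extend $N$ and $U$ to $t<0$ by their initial values and put $B=G(N)$. For $j\notin I$, let $\varphi_j$ be the unit mass at age zero. Then for all $j$,

$$N_j(t)-(\varphi_j*B_j)(t)\to0.\tag{9}$$

We will need one property of life tables. Let $\psi$ be the restriction of $\varphi_j$, $j\in I$, to an interval contained in $[T,\infty)$, where $T>0$. It is unimodal and bounded by $\eta/T$, so its total variation is at most $2\eta/T$. Therefore

$$\int|\psi(a)-\psi(a-\tau)|\,da\le2\eta\qquad\text{for }0\le\tau\le T.\tag{10}$$

Define $\zeta_j(N)=\min\{N_j,\,1-F_j(N)\}$. All $\zeta_j$ vanish exactly at saturated states. The next lemma extends the usual error bound for P-matrix complementarity problems (Mathias and Pang 1990) to the equations (5).

**Lemma 1.** *For each $\rho>0$ there is a $C_\rho$ with the following property. Divide the strategies into three sets $Q_1,Q_2,Q_3$. For $j\in Q_1$ take $s_j\in[0,1]$ and $Y_j,Y_j'\ge\rho/2$, and put $\Phi_j(N)=N_j-s_jG_j(N)$. Then for all $N,N'\in\mathcal K$,*

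$$\begin{aligned}|N-N'|\le C_\rho\Big[&\sum_{Q_1}\big(|Y_j-Y_j'|+|\Phi_j(N)-Y_j|+|\Phi_j(N')-Y_j'|\big)\\&+\sum_{Q_2}(N_j+N_j')+\sum_{Q_3}\big(|\zeta_j(N)|+|\zeta_j(N')|\big)\Big].\end{aligned}$$

*Proof.* Let $D=|N-N'|\le\Lambda$ and $c=\gamma/\Lambda$. Take $j$ from (P). After exchanging the primed and unprimed quantities if necessary, we have

$$N_j\ge N_j'+cD,\qquad F_j(N)\le F_j(N')-cD.$$

If $j\in Q_2$, then $N_j\ge cD$. If $j\in Q_3$, then $\zeta_j(N)-\zeta_j(N')\ge cD$.

Let $j\in Q_1$. If $\Phi_j(N')<\rho/4$, then $|\Phi_j(N')-Y_j'|\ge\rho D/(4\Lambda)$. Otherwise $1-s_jF_j(N')\ge\rho/(4\Lambda)$, and

$$\Phi_j(N)-\Phi_j(N')=(N_j-N_j')\big(1-s_jF_j(N')\big)+s_jN_j\big(F_j(N')-F_j(N)\big)\ge\frac{c\rho D}{4\Lambda}.$$

In every case the bracket is at least a fixed multiple of $D$. ∎

## Appendix B: Convergence on average

Suppose that (a) fails. Then there are an $\varepsilon_0>0$ and trajectories indexed by $\ell=1,2,\dots$, with $\eta\to0$, whose upper mean distance from $N^*$ is at least $\varepsilon_0$. We may assume that they have the same set $I$, of size $w'$. The index $\ell$ is omitted below.

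**1) The averages.** For each trajectory, choose times $H\to\infty$ along which the upper mean distance is attained. For bounded measurable $u$, let $\langle u\rangle$ be the limit of $H^{-1}\int_0^Hu$ along a free ultrafilter on these times.

This average is linear, positive and invariant under shifts, and it vanishes on functions tending to zero. It is continuous in the supremum norm. Hence it commutes with the integrals over ages used below, since $N$ is uniformly continuous.

For a uniformly bounded sequence of functions, put $E[u]=\lim_\ell\langle u\rangle$, where $\lim_\ell$ is taken along a fixed free ultrafilter. We call $u$ *null* if $E|u|=0$.

Our assumption gives $E|N-N^*|\ge\varepsilon_0$. By Lemma 1, with $N'=N^*$ and all strategies in $Q_3$, we get a contradiction once we show that every $\zeta_j(N)$ is null. This is clear for $j\notin I$, so assume $w'\ge1$.

**2) The timescales.** For $\sigma\in[0,w')$, let $T(\sigma)$ be the smallest $T$ with

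$$\sum_{j\in I}\int_0^T\varphi_j(a)\,da=\sigma.$$

The functions $\sigma\mapsto\int_0^{T(\sigma)}\varphi_j$ are nondecreasing and sum to $\sigma$, so they are 1-Lipschitz. We may assume that the sequence was chosen so that they converge uniformly to functions $s_j(\sigma)$. These extend continuously with $s_j(w')=1$. Let $\theta_j$ be the smallest $\sigma$ with $s_j(\sigma)=1$.

Since $\varphi_j(a)\le\eta/a$, we have $\sigma'-\sigma\le w\eta\log\big(T(\sigma')/T(\sigma)\big)$. Thus

$$T(\sigma')/T(\sigma)\to\infty\qquad\text{for }0<\sigma<\sigma'<w'.\tag{11}$$

For a sequence of weights $\chi(t)\in[0,1]$ define

$$\Omega_\chi(\sigma)=\lim_\ell\ \sup_{0\le\tau\le T(\sigma)}\big\langle\chi\,|\Delta_\tau N|\big\rangle,$$

and write $\Omega$ when $\chi\equiv1$. These functions are nondecreasing and vanish at $\sigma=0$.

**3) The reserves.** Let $j\in I$, and take $0<\sigma'<\sigma''<w'$ with $\kappa=s_j(\sigma'')-s_j(\sigma')>0$. Put $T'=T(\sigma')$, $T''=T(\sigma'')$ and

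$$R_j(t)=\int_{T'}^{T''}\varphi_j(a)F_j(N(t-a))U_j(t-a)\,da.\tag{12}$$

**Lemma 2.** *For every $x>1$,*

$$E\big[\mathbf 1\{U_j\ge xR_j\}\big]\le\frac{\log\big(1/(\kappa f_0)\big)}{\log x}.$$

*Proof.* Fix a large $\ell$. Let $\kappa_\ell=\int_{T'}^{T''}\varphi_j$, and let $\psi=\varphi_j/\kappa_\ell$ on $[T',T'']$. For $t\ge T''$ we have $U_j\ge R_j$ by (8). Jensen's inequality gives

$$0\le\log\frac{U_j(t)}{R_j(t)}\le\log\frac1{\kappa_\ell f_0}+\int\psi(a)\big(\log U_j(t)-\log U_j(t-a)\big)\,da.$$

The integral of the last term over $t\in[T'',H]$ equals

$$\int\psi(a)\left(\int_{H-a}^H\log U_j-\int_{T''-a}^{T''}\log U_j\right)da.$$

This is bounded above independently of $H$, because $U_j$ is positive, continuous and at most $\Lambda$. Divide by $H$, apply Markov's inequality, and let first $H$ and then $\ell$ tend to infinity. ∎

**Lemma 3.** *Let $j\in I$. If $\Omega(\sigma)=0$ for all $\sigma<\theta_j$, then $\zeta_j(N)$ is null.*

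*Proof.* By (9), for $\sigma<\theta_j$,

$$E|N_j-B_j|\le\Lambda\,\Omega(\sigma)+\Lambda\big(1-s_j(\sigma)\big).$$

Letting $\sigma\to\theta_j$ shows that $N_j(1-F_j)$ is null. Since

$$|\zeta_j|\le|N_j(1-F_j)|^{1/2}+(F_j-1)_+,$$

it remains to show that $\mathbf 1\{F_j(N)\ge1+\varepsilon\}$ is null for each $\varepsilon>0$.

Choose $\sigma<\sigma'<\sigma''<\theta_j$ such that

$$\mu=s_j(\sigma)(1+\varepsilon)>1,\qquad s_j(\sigma'')>s_j(\sigma').$$

Put $T=T(\sigma)$, define $R_j$ by (12), and fix an integer $q$.

For large $\ell$, the function $\varphi_j$ is nonincreasing on $[T,\infty)$. Otherwise it would be nondecreasing on $[0,T)$, which would give $\int_0^T\varphi_j\le\eta$. Also $T'\ge(q+1)T$ by (11). Hence, for large $t$ and $0\le y\le qT$, equation (8) gives

$$U_j(t-y)\ge\int_{T'}^{T''}\varphi_j(a-y)F_j(N(t-a))U_j(t-a)\,da\ge R_j(t).$$

Now keep only the ages in $[0,T]$ in (8), and iterate the resulting inequality $q$ times. For large $t$ we obtain $U_j(t)\ge Z(t)R_j(t)$, where

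$$Z(t)=\int_{[0,T]^q}\ \prod_{i=1}^q\varphi_j(a_i)\,F_j\big(N(t-a_1-\dots-a_i)\big)\,da_1\cdots da_q.$$

Every shift in this integral is a sum of at most $q$ shifts of length at most $T$. Since $\Omega(\sigma)=0$, the difference $Z-\big(s_j(\sigma)F_j(N)\big)^q$ is null. Therefore

$$E\big[\mathbf 1\{F_j\ge1+\varepsilon\}\big]\le E\big[\mathbf 1\{Z\ge\tfrac12\mu^q\}\big]\le E\big[\mathbf 1\{U_j\ge\tfrac12\mu^qR_j\}\big].$$

By Lemma 2, the right side tends to zero as $q\to\infty$. ∎

**4) Passing through all timescales.**

**Lemma 4.** *$\Omega(\sigma)=0$ for all $\sigma<w'$.*

*Proof.* Let $\sigma_*$ be the supremum of the zeros of $\Omega$, and suppose that $\sigma_*<w'$.

Let $Q$ be the set of $j\in I$ with $\theta_j>\sigma_*$, and let $Q_3$ contain all other strategies. The set $Q$ is nonempty, because $\sum_Is_j(\sigma_*)<w'$. By Lemma 3 and step 1, $\zeta_j(N)$ is null for $j\in Q_3$.

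Choose $\sigma'$ with $\sigma_*<\sigma'<\min_Q\theta_j$. Then choose $\sigma''<w'$ with $s_j(\sigma'')>s_j(\sigma')$ for all $j\in Q$, and define $R_j$ by (12). We will show that $\Omega(\sigma')=0$, which is a contradiction.

*The weights.* Let $g(x)=\min\{1,(x-1)_+\}$ and fix $0<\delta<\rho$. For each division of $Q$ into sets $Q_1$ and $Q_2$, put

$$\chi(t)=\prod_{Q_1}g\big(R_j(t)/\rho\big)\prod_{Q_2}\Big(1-g\big(R_j(t)/\delta\big)\Big).$$

Where $\chi>0$, we have $R_j\ge\rho$ on $Q_1$ and $R_j\le2\delta$ on $Q_2$.

By (10), $|\Delta_\tau R_j|\le2\eta\Lambda$ for $0\le\tau\le T'$. This has two consequences, both uniform in such $\tau$:

- for large $\ell$, we have $R_j(t-\tau)\ge\rho/2$ on $Q_1$ wherever $\chi(t)>0$;
- $\Delta_\tau\chi\to0$ uniformly, so shifting a bounded function $u$ by $\tau$ changes $\langle\chi u\rangle$ by an amount that vanishes as $\ell\to\infty$.

*The rare strategies.* For $j\in Q_2$ and any $x>1$,

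$$E[\chi N_j]=E[\chi U_j]\le2x\delta+\Lambda\,E\big[\mathbf 1\{U_j\ge xR_j\}\big].$$

By Lemma 2, $\sum_{Q_2}E[\chi N_j]\le\epsilon(\delta)$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

*The strategies with a reserve.* Take $0\le\sigma<\sigma_+\le\sigma'$, and put $T=T(\sigma)$ and $T_+=T(\sigma_+)$. For $j\in Q_1$, use $s_j=\int_0^T\varphi_j$ in the definition of $\Phi_j$, and let

$$Y_j(t)=\int_T^\infty\varphi_j(a)B_j(t-a)\,da\ \ge\ R_j(t).$$

By (9), up to a term that vanishes as $t\to\infty$,

$$\Phi_j(N(t))-Y_j(t)=-\int_0^T\varphi_j(a)\,\Delta_aB_j(t)\,da.$$

Hence $E\big[\chi\,|\Phi_j(N)-Y_j|\big]\le\Lambda\,\Omega_\chi(\sigma)$. For $\tau\le T_+$, estimate (10) gives

$$|\Delta_\tau Y_j(t)|\le\Lambda\int_T^{T_+}\varphi_j(a)\,|\Delta_\tau N(t-a)|\,da+2\eta\Lambda.$$

The masses $\int_T^{T_+}\varphi_j$ sum to at most $\sigma_+-\sigma$.

*The induction.* Apply Lemma 1 to $N(t)$ and $N(t-\tau)$, with the values $Y_j(t)$ and $Y_j(t-\tau)$. Multiply by $\chi(t)$, average, take the supremum over $\tau\le T_+$, and pass to the limit in $\ell$. This gives

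$$\Omega_\chi(\sigma_+)\le C_\rho\Big[\Lambda(\sigma_+-\sigma)\,\Omega_\chi(\sigma_+)+2w\Lambda\,\Omega_\chi(\sigma)+2\epsilon(\delta)\Big].$$

If $\sigma_+-\sigma\le1/(2\Lambda C_\rho)$, the first term can be absorbed into the left side. Starting from $\Omega_\chi(0)=0$, we reach $\sigma'$ in a number of steps that does not depend on $\delta$. Thus $\Omega_\chi(\sigma')\le C_\rho'\,\epsilon(\delta)$, with $C'_\rho$ independent of $\delta$.

*Removing the weights.* The sum of $\chi$ over all divisions of $Q$ is

$$\prod_Q\Big(1-\big[g(R_j/\delta)-g(R_j/\rho)\big]\Big)\ \ge\ 1-\sum_Q\big[g(R_j/\delta)-g(R_j/\rho)\big].$$

Write $g_j(x)=E[g(R_j/x)]$. Then

$$\Omega(\sigma')\le2^wC_\rho'\,\epsilon(\delta)+\Lambda\sum_Q\big(g_j(\delta)-g_j(\rho)\big).$$

Each $g_j$ is bounded and monotone, so it has a limit at $0+$. Letting $\delta\to0$ and then $\rho\to0$ gives $\Omega(\sigma')=0$. ∎

By Lemmas 3 and 4, every $\zeta_j(N)$ is null. This completes the proof of (a).

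## Appendix C: From averages to convergence

Assume that $N^*$ is strictly saturated. Convolution with $\varphi=(\varphi_j)$ is taken componentwise.

**Lemma 5.** *There are $\eta_1,\delta_0>0$ with the following property. Let $\eta\le\eta_1$. Let $u$ vanish before some time $t_0$, be continuous on $[t_0,\infty)$, and satisfy $N^*+u\in\mathcal K$. Put*

$$r=u-\varphi*\big(G(N^*+u)-N^*\big).$$

*If $|u(t_0)|\le\delta_0$, $\sup|r|\le\delta_0$ and $r(t)\to0$, then $u(t)\to0$.*

*Proof.* **1) Invertibility.** Let $S$ be a diagonal matrix with entries $s_j\in[0,1]$, and suppose that $v=SJv$. If $N_j^*=0$, then $(1-s_jF_j(N^*))v_j=0$, so $v_j=0$. If $N_j^*>0$, then

$$(1-s_j)v_j=s_jN_j^*\,\big(F'(N^*)v\big)_j.$$

In both cases $v_j(F'(N^*)v)_j\ge0$.

On the other hand, $N^*+xv\in\mathcal K$ for small $x>0$. Letting $x\to0$ in (P) gives a $j$ with $v_j(F'(N^*)v)_j\le-\gamma|v|^2$. Hence $v=0$. By compactness, the norms of $(\mathrm{Id}-SJ)^{-1}$ have a common bound $L$.

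**2) The linear estimate.** Let $\|u\|$ denote either $\sup_{t\le t_1}|u(t)|$, for some $t_1$, or $\limsup_{t\to\infty}|u(t)|$. Neither seminorm is increased by a delay. Both satisfy the triangle inequality for integrals of uniformly bounded functions against a finite measure, the second by Fatou's lemma.

We claim that for small $\eta$ and bounded $u$,

$$u=\varphi*(Ju)+\tilde r\quad\Longrightarrow\quad\|u\|\le C\|\tilde r\|,\tag{13}$$

where $C\ge1$ depends only on $L$, $\Lambda$ and $w$. If $I$ is empty, this follows from step 1.

Otherwise put $\Theta(T)=\sup_{0\le\tau\le T}\|\Delta_\tau u\|$ and $q=\lceil2wL\Lambda\rceil$. Choose $0=T_0<T_1<\dots<T_q=\infty$ so that each $\varphi_j$ has mass at most $w/q$ on each interval $(T_i,T_{i+1})$. Let $S_i$ be the diagonal matrix of the masses of the $\varphi_j$ on $[0,T_i]$. Then

$$\begin{aligned}(\mathrm{Id}-S_iJ)u(t)={}&-\int_{[0,T_i]}\varphi(a)J\Delta_au(t)\,da+\int_{(T_i,T_{i+1})}\varphi(a)Ju(t-a)\,da\\&+\int_{[T_{i+1},\infty)}\varphi(a)Ju(t-a)\,da+\tilde r(t).\end{aligned}$$

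The third integral is absent for $i=q-1$. Apply $\Delta_\tau$ with finite $\tau\le T_{i+1}$, and use (10) on the third integral. We get

$$\|\Delta_\tau u\|\le L\left[2\Lambda\Theta(T_i)+\frac{w\Lambda}q\|\Delta_\tau u\|+2\eta\Lambda\|u\|+2\|\tilde r\|\right].$$

Therefore $\Theta(T_{i+1})\le4L\big[\Lambda\Theta(T_i)+\eta\Lambda\|u\|+\|\tilde r\|\big]$. Since $\Theta(0)=0$, after $q$ steps we have

$$\Theta(\infty)\le C_1\big(\eta\|u\|+\|\tilde r\|\big).$$

Finally, $(\mathrm{Id}-J)u=\varphi*(Ju)-Ju+\tilde r$ gives $\|u\|\le L\big(\Lambda\Theta(\infty)+\|\tilde r\|\big)$. So (13) holds for $\eta\le\eta_1=1/(2L\Lambda C_1)$.

**3) The nonlinear terms.** Choose $\delta_1$ such that

$$|G(N^*+v)-N^*-Jv|\le\frac{|v|}{2C}\qquad\text{for }|v|\le\delta_1,$$

and put $\delta_0=\delta_1/(4C)$. As long as $|u|\le\delta_1$, estimate (13) gives $\|u\|\le2C\|r\|$.

If $|u|$ first reached $\delta_1$ at a time $t_1$, the first seminorm would give $\delta_1\le2C\delta_0=\delta_1/2$. Hence $|u|<\delta_1$ at all times, and the second seminorm gives $u\to0$. ∎

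*Proof of (b).* Put $\varepsilon=\delta_0/(4\Lambda)$ and $\eta_0=\min\{1,\eta_1,\eta_\varepsilon\}$. Let $v(t)=|N(t)-N^*|$.

We use the argument of Riesz's rising sun lemma. By (a), the function $\int_0^tv-\varepsilon t$ tends to $-\infty$. It therefore attains its running minimum at arbitrarily large times $t_0$. At such a time,

$$\int_{t_0-a}^{t_0}v\le\varepsilon a\quad\text{for all }a\in[0,t_0],\qquad\text{and so}\quad v(t_0)\le\varepsilon.\tag{14}$$

Let $u=N-N^*$ from $t_0$ on, and $u=0$ before. The remainder in Lemma 5 vanishes before $t_0$, and for $t\ge t_0$ it is

$$r_j(t)=\left[N_j(t)-N_j^*-\int_{[0,t]}\varphi_j(a)\big(B_j(t-a)-N_j^*\big)da\right]+\int_0^{t_0}\varphi_j(t-x)\big(B_j(x)-N_j^*\big)dx.$$

The last integral is absent for $j\notin I$. The bracket does not depend on $t_0$ and tends to zero by (9). So it is at most $\delta_0/2$ in absolute value when $t_0$ is large.

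For the last integral, let $\bar\varphi_j(a)=\sup_{a'\ge a}\varphi_j(a')$. This function is nonincreasing. It equals $\varphi_j$ beyond the mode $a_0$ and is at most $\eta/a_0$ before it, so $\int\bar\varphi_j\le1+\eta\le2$. Writing $\bar\varphi_j$ as a mixture of indicators of intervals $[0,a]$ and using (14), we obtain

$$\left|\int_0^{t_0}\varphi_j(t-x)\big(B_j(x)-N_j^*\big)dx\right|\le\Lambda\int_0^{t_0}\bar\varphi_j(t_0-x)\,v(x)\,dx\le2\Lambda\varepsilon=\frac{\delta_0}2.$$

This integral also tends to zero as $t\to\infty$. Lemma 5 now gives $N(t)\to N^*$. ∎

## Appendix D: Selection between the resident and the variant

**Lemma 6.** *Consider a bounded positive solution of (6). Suppose that, for large $t$, the function $F_j(N(t))$ is uniformly continuous, bounded, and bounded away from zero. Then $V_j(t)\to0$ or $F_j(N(t))\to1$.*

The proof uses a logarithmic function of Volterra type. It is related to the known fact that temporal variation raises the growth rate in linear diffusion models (Hutson et al. 2001).

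*Proof.* Omit the index $j$ and put $y_i=X^i/U$. From (6),

$$\frac d{dt}\left(\sum_i\frac{\nu_i}{z_i}\log X^i-\frac1d\log V\right)=F\left(\sum_i\frac{\nu_i^2}{y_i}-1\right)=F\sum_i\frac{(y_i-\nu_i)^2}{y_i}.$$

If the integral of the right side is infinite, then $V\to0$, since the $X^i$ are bounded.

Otherwise $\sum_i(y_i-\nu_i)^2$ is integrable. The derivatives

$$\dot y_i=z_i(\nu_iF-y_i)-y_i\sum_{i'}z_{i'}(\nu_{i'}F-y_{i'})$$

are bounded, so $y\to\nu$. They are also uniformly continuous, so $\dot y\to0$ by Barbalat's lemma. Substituting $y\to\nu$, we get

$$\nu_i\Big(z_i-\sum_{i'}\nu_{i'}z_{i'}\Big)(F-1)\to0\qquad\text{for all }i.$$

The $z_i$ are not all equal, hence $F\to1$. ∎

*Proof of Theorem 2.* Once $N(t)$ stays in $\mathcal K$, its derivative is bounded, so Lemma 6 applies to every $j$. Let $I$ be the set of strategies with $V_j\to0$. Variation of constants in (6) shows that $U_j$ satisfies (8) with the life table $\varphi$ and $h_j(t)=\sum_iX_j^i(0)e^{-z_it}$. After a shift of the time origin, $N$ is therefore a trajectory, and Appendices B and C apply. ∎

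## Appendix E: Derivation of the results for matrix games

*Proof of Proposition 1.* Suppose that $p\ne p'$ are Nash equilibria for the same bonuses, with equilibrium payoffs $v$ and $v'$. Put $\xi=p-p'$. Then $(A\xi)_i\ge v-v'$ when $\xi_i>0$, and $(A\xi)_j\le v-v'$ when $\xi_j<0$. So $A$ is not a P-game. As an equilibrium always exists, a P-game has exactly one for each $b$.

Conversely, suppose that $A$ is not a P-game. Then there are a $\xi\ne0$ with zero sum and a number $\theta$ such that $y_j=(A\xi)_j-\theta$ satisfies $\xi_jy_j\ge0$ for all $j$. Rescale so that the positive and negative parts $p=\xi_+$ and $p'=\xi_-$ are probability vectors, and take $b=-Ap-y_-$.

The payoffs against $p$ are $-(y_j)_-$, and those against $p'$ are $-\theta-(y_j)_+$. In each case they are maximal on the support, so both $p$ and $p'$ are Nash equilibria.

In this situation we also have $\xi\cdot A\xi=\sum_j\xi_jy_j\ge0$. This is impossible in a game with an interior ESS, where $\xi\cdot A\xi<0$. ∎

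*Proof of Corollary 2.* By rescaling, assume $K=1$ and $|A_{ij}|\le1$. Fix $1<k_-<k<k_+<4$, and take $\beta\le\frac12$ so small that $k(1\pm\beta)\in[k_-,k_+]$. Choose $n_1\in(k_+/4,1)$, and then $n_0>0$ with

$$k_-(1-2n_0)>1,\qquad n_1\le1-2n_0.$$

Let $\mathcal K=\{N\ge0:\ n_0\le n\le n_1\}$, which does not depend on $\beta$. Since $1-1/k_+\le k_+/4$,

$$[\,1-1/k_-,\ 1-1/k_+\,]\subset(n_0,n_1).\tag{15}$$

Define $n^*$ by $k(1-n^*)(1+\beta\,p^*\cdot Ap^*)=1$. The state $N^*=n^*p^*$ is saturated, and (H) follows from (15). It is strictly saturated exactly when the unused strategies earn strictly less.

**1) Condition (P).** Take $N\ne N'$ in $\mathcal K$, and put $\xi=p-p'$ and $x=n-n'$. Then

$$N-N'=n\xi+xp',\qquad D_j:=\frac{F_j(N)-F_j(N')}k=\beta(1-n)(A\xi)_j-x\big(1+\beta(Ap')_j\big).$$

First let $|x|\ge4w\beta|\xi|$. Every $D_j$ then has the sign of $-x$, and $|D_j|\ge|x|/4$. Some $N_j-N_j'$ has the sign of $x$ and size at least $|x|/w$. As $|N-N'|\le|x|\big(1+1/(4w\beta)\big)$, this $j$ satisfies (P).

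Now let $|x|<4w\beta|\xi|$. By compactness there is a $c_0>0$, depending only on $A$, such that some pair $i,j$ has

$$\xi_i\ge c_0|\xi|,\qquad\xi_j\le-c_0|\xi|,\qquad(A\xi)_j-(A\xi)_i\ge c_0|\xi|.$$

If $8w\beta\le n_0c_0$ and $16w\beta\le(1-n_1)c_0$, it follows that

$$N_i-N_i'\ge\tfrac12n_0c_0|\xi|,\qquad N_j-N_j'\le-\tfrac12n_0c_0|\xi|,\qquad D_j-D_i\ge\tfrac12\beta(1-n_1)c_0|\xi|.$$

So one of $-D_i$ and $D_j$ is at least $\frac14\beta(1-n_1)c_0|\xi|$. As $|N-N'|\le(1+4w\beta)|\xi|$, the corresponding strategy satisfies (P). The restrictions made on $\beta$ define $\beta_0$.

**2) All positive solutions eventually stay in $\mathcal K$.** Consider first the system (6). Let $z_-$ and $z_+$ be the smallest and largest of all its death rates. Then

$$\dot n\le\big(z_+k_+(1-n)_+-z_-\big)n,$$

so $\limsup n<1$. The ratios $\dot N_j/N_j$ are bounded, so $n$ and $p$ are Lipschitz functions of time. Hence Lemma 6 applies. If $F_j\to1$ for some $j$, then (7) and (15) show that $N(t)\in\mathcal K$ for large $t$. Otherwise all $V_j\to0$, and we put $u=\sum_jU_j$.

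For the system (3) with a common life table, we put $u=n$.

In both remaining cases, for large $t$,

$$0<u\le n,\qquad n-u\to0,\qquad u(t)=\int_0^t\varphi(a)W(t-a)\,da+h(t),$$

where $0\le h\to0$ and $k_-(1-n)_+u\le W\le k_+(1-n)_+u$. The upper bound gives $W\le k_+/4$, so $\limsup n<n_1$.

For large $t$ we therefore have $u\le n_1\le1-2n_0$ and $n\le u+n_0$. By concavity,

$$W\ge k_-u(1-n_0-u)\ge k_-(1-2n_0)\min\{u,n_0\}.$$

Choose $T$ such that $\mu=k_-(1-2n_0)\int_0^T\varphi>1$. Then for all large $t$,

$$u(t)\ge\mu\min\Big\{n_0,\ \min_{[t-T,t]}u\Big\}.$$

Thus $u$ cannot reach a new minimum below $n_0$, and $y=\liminf u$ is positive. The same inequality gives $y\ge\mu\min\{n_0,y\}$, which forces $y>n_0$. Hence $N(t)\in\mathcal K$ for large $t$. ∎

**Table 1.** Main symbols

| Symbol | Meaning |
|---|---|
| $w$ | number of strategies |
| $N_j$, $n$, $p_j$ | active $j$-strategists, their total, strategy frequency |
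| $F_j(N)$ | lifetime reproductive success at the state $N$ |
| $\varphi_j$ | life table (stationary age distribution of active $j$-strategists) |
| $\eta(\varphi)$ | concentration of a life table, $\sup_a a\varphi(a)$ |
| $N^*$, $p^*$ | saturated state, Nash equilibrium |
| $\mathcal K$ | compact region on which (H) and (P) hold |
| $V_j$, $U_j$ | resident and variant carriers of strategy $j$ |
| $z_i$, $\nu_i$ | death rate and stationary share of frailty class $i$ |
| $k$, $\beta$, $K$ | background lifetime fertility, weight of the game, carrying capacity |
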